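# Self-Repairing Transformers: A Sharp Weight Threshold for Resilience Against Grey-box Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Grey-box deployment keeps some layers of a language model private and releases the others. For a residual attention model with identity values and no mask, Huang et al. (2024) state that privatizing one layer before a transition depth $\alpha^*L$ almost surely makes the extracted model collapse, while at later depths one input of one victim escapes. We study the same model, with spectral-norm normalization, a large number $n$ of tokens and query–key norms at most $B$. For $B\ge(2+\varepsilon)\log n$ we construct a *self-repairing* victim. On an open set of inputs whose tokens lie in a fixed plane, any $\gamma\ell$ layers from depth $\ell$ onward can be replaced by arbitrary bounded weights without causing collapse, where $\gamma>0$ depends on the bound. If enough public layers follow, the normalized output returns to the victim's own, up to a rotation. For $B\le(2-\varepsilon)\log n$, no victim has this property on a set of positive measure. In feature dimension two, the open set is open in the whole input space.

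## 1. Introduction

A vendor who releases most of a model must decide which layers to hold back. An attacker will copy the public layers and try to relearn the rest, so the private layers should be those whose imperfect recovery does the most damage.

Huang et al. (2024) observed that early layers serve this purpose best, and proposed an explanation in their Theorem 1. For a transformer of depth $L\to\infty$ with bounded weights, that theorem asserts the existence of $\alpha^*\in(0,1)$ with two properties. If the private layer is at depth $\alpha L$ with $\alpha<\alpha^*$, almost every recovered layer makes all output tokens identical, for every input in a countable domain. If $\alpha>\alpha^*$, some victim has some input on which this fails. A later version replaces identical tokens by rank one (Huang et al., 2025).

The escaping input in their proof is exactly balanced, and the victim is fitted to it. One might therefore regard escape as a measure-zero accident, which raises the following question.

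> *Can the public layers undo the attacker's errors on a whole open set of inputs, and how large must their weights be to do so?*

We answer it for large $n$ and inputs whose tokens lie in a plane. This covers all inputs when the feature dimension is two.

Our contributions are the following. (1) For query–key norms $(2+\varepsilon)\log n$, we strengthen the escape statement from one input to an open set of planar inputs, from $\alpha>\alpha^*$ to every $\alpha>0$, and from one private layer to linearly many with bounded recovered weights. (2) We prove that the constant $2$ is optimal. (3) We show that, for almost every input, a bounded prefix of private layers with small recovered weights still causes collapse. For our victim, early layers are therefore better than late ones, but the transition sits at $\alpha^*=0$.

## 2. Preliminaries

### 2.1. Security Threat: Grey-box Model Extraction

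**Grey-box Transformers.** An input $\mathbf X\in\mathbb R^{n\times d}\setminus\{0\}$ has one token $x_i$ in each row. We use the layer of Huang et al. (2024),

$$
\varphi(\mathbf X;W)=\mathbf X+\operatorname{softmax}\!\left(\frac{\mathbf XW\mathbf X^\top}{\|\mathbf X\|^2}\right)\mathbf X,\qquad W=\frac{QK^\top}{\sqrt{d_Q}},\tag{1}
$$

with $Q,K\in\mathbb R^{d\times d_Q}$ and a row-wise softmax. They leave the matrix norm unspecified; throughout, $\|\cdot\|$ is the spectral norm.

A *victim* is a sequence $\{K_l,Q_l\}_{l\ge1}$ with $\|K_l\|,\|Q_l\|\le D$. Put $B=D^2/\sqrt{d_Q}$. Then $\|W_l\|\le B$. Conversely, the singular value decomposition realizes every $W$ of norm at most $B$ and rank at most $d_Q$.

**Recovered Models.** For a finite privatization set $I$, the recovered model uses the attacker's matrices $\hat W_l$ for $l\in I$ and the victim's matrices elsewhere. We write $\mathbf X_L$ and $\hat{\mathbf X}_L$ for the states of the two models after $L$ layers. Their normalized outputs are $f_L=\mathbf X_L/\|\mathbf X_L\|_F$ and $\hat f_L=\hat{\mathbf X}_L/\|\hat{\mathbf X}_L\|_F$.

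### 2.2. Problem Formulation

Let $\mathbf J=\mathbf 1\mathbf 1^\top/n$, and define the **collapse ratio**

$$
\operatorname{col}(\mathbf X)=\|\mathbf J\mathbf X\|_F/\|\mathbf X\|_F\in[0,1].
$$

It equals $1$ exactly when all tokens coincide. It equals $0$ exactly when $\mathbf X$ is orthogonal to every matrix with identical rows. The recovered model *collapses* at $\mathbf X$ if $\operatorname{col}(\hat f_L)\to1$.

For a subspace $\mathcal E\subseteq\mathbb R^d$, let $\mathcal E^n$ be the space of inputs with all rows in $\mathcal E$. Our question becomes:

> *For which $B$ is there a victim, and a set of inputs of positive measure, on which no late privatization set of bounded size causes collapse?*

## 3. Methodology

### 3.1. A Sharp Threshold for Self-Repair

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $n_0$ such that the following hold for all $n\ge n_0$.*

*(1) Suppose $B\le(2-\varepsilon)\log n$. Let $k=\lceil2\log_2n\rceil$, and draw $k$ recovered pairs $(\hat K,\hat Q)$ from a fixed distribution with an everywhere positive joint density. There is $p_0>0$ with the following property. For every victim, every nonzero subspace $\mathcal E$ and almost every $\mathbf X\in\mathcal E^n$, there are infinitely many $\ell$ for which privatizing $\{\ell+1,\dots,\ell+k\}$ causes collapse with probability at least $p_0$.*

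*(2) Suppose $B\ge(2+\varepsilon)\log n$ and $d,d_Q\ge2$, and let $\mathcal E$ be a plane. There are a victim with periodic weights and a nonempty open set $U\subset\mathcal E^n$ with the following property. For every $\hat B$ there are $\gamma,C>0$ such that, for all $\mathbf X\in U$, all nonempty finite $I$ with $|I|\le\gamma\min I$, and all recovered weights with $\|\hat W_l\|\le\hat B$,*

$$
\operatorname{col}(\hat f_L)\le Ce^{-\gamma L}\qquad(L\ge1),\tag{2}
$$

$$
\min_{O\text{ orthogonal}}\|\hat f_L-f_LO\|_F\le Ce^{C|I|-\gamma(L-\max I)}\qquad(L\ge\max I).\tag{3}
$$

*For $L\ge\max I$, the two largest singular values of $\hat f_L$ also differ from $1/\sqrt2$ by at most the right side of (3).*

**Remark 1:** The proof is in Appendix B. To compare with Huang et al. (2024), fix any $\alpha\in(0,1]$ and any recovered layer, and take $I=\{\lceil\alpha L\rceil\}$. By (2), $\operatorname{col}(\hat f_L)\to0$ on all of $U$. If $\alpha<1$, every limit point of $\hat f_L$ has rank two. Thus the escape described in their second statement occurs at every $\alpha>0$. Their first statement fails for this victim, in both its original and its rank-one form, on any domain meeting $U$. When $d=2$, discarding a null set of inputs cannot rescue it.

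**Remark 2:** Statement (1) shows that the threshold is sharp. Choose $\hat B$ so that the random recovered weights satisfy this bound with probability greater than $1-p_0$. For almost every input, some block of depth $\ell\ge k/\gamma$ then collapses with weights bounded by $\hat B$, which contradicts (2). So below the threshold, no victim satisfies (2) on a set of positive measure.

**Remark 3:** We use none of the lemmas of Huang et al. (2024). Their Lemma 2 says that a layer exactly doubles the absolute sum of each column. This holds for doubly stochastic attention, but softmax normalizes only the rows. Our victim exploits this gap: it uses the uneven column sums of attention as feedback that steers the mean token to zero.

### 3.2. Resilience of the First Layers

Theorem 1(2) requires a public prefix. A private prefix behaves differently, whatever the size of the victim's weights.

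**Corollary 1.** *Let $n\ge n_0(\varepsilon)$, and let $\hat W_1,\hat W_2,\dots$ be any random sequence with $\|\hat W_l\|\le(1-\varepsilon)\log n$. For every nonzero subspace $\mathcal E$, almost every $\mathbf X\in\mathcal E^n$ and every victim, the probability that privatizing $\{1,\dots,k\}$ causes collapse tends to $1$ as $k\to\infty$.*

Consider the victim of Theorem 1(2), a typical input in $U$, and recovered weights of this size. A prefix whose length does not depend on $L$ causes collapse with high probability. No set of at most $\gamma\alpha L$ layers located after depth $\alpha L$ causes it at all.

## 4. Conclusion

In model (1) with planar inputs, self-repair becomes possible at $B=(2+o(1))\log n$. Above this value, there are victims for which no positive fraction of the depth is protected by collapse.

The result concerns the collapse mechanism and says nothing about task accuracy: our victim is synthetic, and its limiting output on $U$ is one pattern up to rotation. We give no explicit values for $n_0$, the period or the size of $U$. Whether self-repair can occur on an open subset of $\mathbb R^{n\times d}$ for $d\ge3$ is left open.

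## A. Related Work

### A.1. Grey-box Extraction

Zanella-Béguelin et al. (2021) extract a private head placed on a public encoder. Huang et al. (2024; 2025) are the closest work to ours. The model, the link between resilience and collapse, and the comparison of mean growth with centered growth all come from them. The term self-repair is borrowed from the ablation experiments of McGrath et al. (2023).

### A.2. Collapse and Its Avoidance

Dong et al. (2021) prove collapse for pure attention. Geshkovski et al. (2023) study clustering through rescaled tokens with shrinking convex hulls, and Wu et al. (2024) use products of stochastic matrices. Lemma 1 is a standard argument of this kind.

Chen et al. (2025) identify $\log n$ as the critical logit scale for nearly equiangular tokens. The same competition between one large logit and $n$ small ones sets our scale. Yi (2026) constructs attracting non-consensus states for causal attention on the sphere, using value matrices with distinct eigenvalues. Our values are the identity, and our attractor must survive the replacement of layers by arbitrary bounded ones.

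### A.3. Stabilization by Time-Varying Weights

Periodic gains can stabilize linear systems (Aeyels & Willems, 1992) and even nullify their states (Artstein & Weiss, 2005). Inserting short words that turn expanding directions into contracting ones is a known technique in smooth dynamics, going back to Mañé; see Bochi and Morris (2013). Lemma 5 adapts these ideas to attention Jacobians. Lemma 3 uses the classical invariant-cone method.

## B. Proof of Theorem 1

Sections B.2 and B.3 prove statement (1) and Corollary 1. Sections B.4–B.6 prove statement (2). We enlarge $n_0(\varepsilon)$ finitely many times.

### B.1. Model Overview

Write $S=\mathbf XW\mathbf X^\top/\|\mathbf X\|^2$ and $A=\operatorname{softmax}(S)$. Then $\|S\|\le\|W\|$ and $A_{ij}\ge e^{-2\|W\|}/n$. If $x_i$ is a longest row, its image $x_i'$ satisfies $\langle x_i,x_i'\rangle\ge2A_{ii}|x_i|^2$, so nonzero states stay nonzero.

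With $\varphi(0)=0$, a layer is positively homogeneous of degree one. It is Lipschitz on the unit sphere, and hence globally, uniformly over bounded $W$. It preserves $\mathcal E^n$ and acts there through the compression of $W$ to $\mathcal E$, whose norm is no larger.

Call $\mathbf X$ *one-sided* if some $v$ satisfies $\langle x_i,v\rangle>0$ for all $i$. Equivalently, $0$ is outside the convex hull of the rows.

### B.2. Instability of Diffuse Attention

**Lemma 1.** *Every layer preserves one-sidedness. Starting from a one-sided state, any bounded sequence of layers drives $\operatorname{col}$ to $1$.*

*Proof.* The rescaled states $2^{-l}\mathbf X_l$ are multiplied by the stochastic matrices $(\mathbf I+A)/2$. Hence the minimum over rows of the inner product with $v$ does not decrease. All entries of these matrices are at least $c/n$ for a fixed $c>0$, so the diameter of the rows shrinks by a factor $1-c$ at each step. The rescaled rows therefore converge to a common nonzero vector. ∎

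Put $\beta=2\log n$ and $\mathcal K=\{S:\|S\|\le\beta,\ \max_{ij}|S_{ij}|\le(1-\varepsilon/4)\log n\}$. This set is convex and contains $0$.

**Lemma 2.** *On $\mathcal K$, softmax is $\eta$-Lipschitz in the spectral norm, where $\eta=O(n^{-\varepsilon/8})$.*

*Proof.* Let $e^S$ be the entrywise exponential, $\circ$ the entrywise product, and $\rho=n^{1-\varepsilon/4}$. Every row and column of $S$ has length at most $\beta$. By Jensen's inequality, the row sums $\Xi_i$ of $e^S$ are at least $ne^{-\beta/\sqrt n}\ge n/2$. Thus $A_{ij}\le2n^{-\varepsilon/4}$, and each row $A_i$ has length at most $\sqrt2\,n^{-\varepsilon/8}$.

We have $|e^{S_{ij}}-1|\le\rho|S_{ij}|$. For any matrix $\Delta$, Cauchy–Schwarz then bounds all absolute row and column sums of $\Delta\circ(e^S-\mathbf 1\mathbf 1^\top)$ by $\rho\beta\|\Delta\|$. Schur's test gives

$$
\|\Delta\circ e^S\|\le(1+\rho\beta)\|\Delta\|.
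$$

Integrating this along $tS$, $0\le t\le1$, yields $\|e^S\|\le n+\beta(1+\rho\beta)\le2n$. Hence $\|A\|\le4$. The derivative of softmax in direction $\Delta$ is

$$
\operatorname{diag}(1/\Xi_i)(\Delta\circ e^S)-\operatorname{diag}(\langle A_i,\Delta_i\rangle)A.
$$

Its norm is at most $[\,2(1+\rho\beta)/n+4\sqrt2\,n^{-\varepsilon/8}\,]\|\Delta\|$. ∎

**Lemma 3.** *Fix layers with $\|W_l\|\le\beta$. For almost every $\mathbf X\in\mathcal E^n$, either some state is one-sided, or infinitely many logit matrices lie outside $\mathcal K$.*

*Proof.* By compression, assume $\mathcal E=\mathbb R^d$. Write a layer as $\varphi(\mathbf X)=\mathbf X+\mathbf J\mathbf X+G(\mathbf X)$, where $G(\mathbf X)=(A-\mathbf J)\mathbf X$.

Suppose $\mathbf X,\mathbf X'$ have logits $S,S'\in\mathcal K$. Then $\|S-S'\|\le4\beta\|\mathbf X-\mathbf X'\|/\|\mathbf X\|$, and Lemma 2 gives $\|A'-\mathbf J\|\le\eta\beta$. Splitting the difference as $(A-A')\mathbf X+(A'-\mathbf J)(\mathbf X-\mathbf X')$, we obtain

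$$
\|G(\mathbf X)-G(\mathbf X')\|\le5\eta\beta\|\mathbf X-\mathbf X'\|\le\tfrac1{10}\|\mathbf X-\mathbf X'\|.\tag{4}
$$

Since $(A-\mathbf J)\mathbf J=0$, we also have $\|G(\mathbf X)\|\le\frac1{10}\|(\mathbf I-\mathbf J)\mathbf X\|$.

Let $\mathcal N_\ell$ be the Borel set of states at depth $\ell$ whose trajectories never become one-sided and have all later logits in $\mathcal K$. Along such a trajectory, the centered part grows by a factor of at most $11/10$ per layer. Moreover $\|\mathbf J\mathbf X\|\le\sqrt n\,\|(\mathbf I-\mathbf J)\mathbf X\|$, because $0$ is in the convex hull of the rows. The whole trajectory is therefore $O((11/10)^l)$.

Suppose the difference $\Delta$ of two such trajectories satisfies $a:=\|\mathbf J\Delta\|\ge\|(\mathbf I-\mathbf J)\Delta\|$ with $a>0$. By (4), after one layer the first quantity is at least $9a/5$ and the second is at most $6a/5$. The inequality persists, so the difference grows at least like $(9/5)^l$, which is impossible. Hence $\mathcal N_\ell$ meets each affine space $\{\mathbf X+\mathbf 1h^\top:h\in\mathbb R^d\}$ at most once. By Fubini's theorem, it is null.

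It remains to pull these sets back to depth $0$. A layer is real analytic on the open, full-measure set of nonzero matrices with a simple top singular value. This set is connected: shrinking the other singular values leads to the connected set of rank-one matrices. At $\mathbf X=\mathbf 1h^\top$, the derivative is multiplication by the invertible matrix $\mathbf I+\mathbf J$. So the layer is a local diffeomorphism almost everywhere, and preimages of null sets are null. Take the union over $\ell$. ∎

### B.3. Proof of Statement (1) and Corollary 1

Let $\theta=1/2+\varepsilon/8$. If all rows satisfy $|x_i|^2\le\theta\|\mathbf X\|^2$, the victim's logits have absolute value at most $\theta B\le(1-\varepsilon/4)\log n$. By Lemma 3, almost every victim trajectory either becomes one-sided or, after normalization, visits the compact set

$$
\mathcal T=\{\mathbf X:\|\mathbf X\|=1,\ \max_i|x_i|^2\ge\theta\}
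$$

infinitely often. In the first case, every sufficiently late block causes collapse by Lemma 1. For the second case, we show that $k$ layers can make any state in $\mathcal T$ one-sided.

Rescale so that a longest row $v$ has length $1$, and put $\xi_j=\langle x_j,v\rangle$. Then $\sum_j\xi_j^2\le1/\theta$. One $\xi_j$ equals $1$, and all others have modulus at most $1-\mu$, where $\mu=1-\sqrt{1/\theta-1}>0$. In particular, $\xi_{\max}+\xi_{\min}\ge\mu$.

Apply the layer $W=tvv^\top$, and let $M(t)$ be the mean of the new $\xi_j$. Then $M(0)=2\bar\xi$, where $\bar\xi$ is the old mean. Let $\nu<n$ be the number of vanishing $\xi_j$. These tokens attend uniformly. Each other token attends to one extreme as $t\to+\infty$ and to the opposite extreme as $t\to-\infty$. Therefore

$$
M(+\infty)+M(-\infty)=2\bar\xi+\frac{2\nu}n\bar\xi+\frac{n-\nu}n(\xi_{\max}+\xi_{\min})\ge\frac\mu n-2|M(0)|.
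$$

It follows that some finite $t$ has $|M(t)|\ge\mu/(5n)$. The new $\xi_j$ have modulus at most $2$. Now apply $k-1$ layers with $W=0$. They add $(2^{k-1}-1)M(t)$ to every $\xi_j$, and this number has modulus greater than $2$ for large $n$. The result is one-sided.

One-sidedness is an open condition, so the random block achieves it with positive probability. By Fatou's lemma this probability is lower semicontinuous in the state. It therefore has a positive minimum $p_0$ on $\mathcal T$. Lemma 1 completes the proof of statement (1).

For Corollary 1, run all the recovered layers in order. Their logits always lie in $\mathcal K$. By Lemma 3 and Fubini's theorem, for almost every input the state almost surely becomes one-sided at a finite depth. Every private prefix at least that long causes collapse, by Lemma 1. ∎

### B.4. Bounds on the Transverse Component

Identify the plane $\mathcal E$ with $\mathbb C$. Call the first four tokens, indexed $0,\dots,3$, the *corners*, and the others the *bulk*. Consider the space of parallelograms

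$$
\mathcal P=\{(v_0,v_1,-v_0,-v_1,0,\dots,0):v_0,v_1\in\mathbb C\}.
$$

Every layer preserves $\mathcal P$, whatever its weights. Indeed, opposite tokens have opposite outputs, and a zero token attends uniformly.

For $w\in\mathbb C$, let $\varphi_w$ be the layer with logits $2\operatorname{Re}(wx_j\bar x_k)/\|\mathbf X\|^2$. Its weight matrix has rank at most two and norm $2|w|$. It commutes with multiplication of all tokens by a nonzero complex number. We call $w$ *admissible* if $|w|\le(1+\varepsilon/2)\log n$; the victim may use any such layer.

Let $\psi_\omega$ be the smooth map obtained by using the logits $\operatorname{Re}(\omega x_j\bar x_k)$ instead. It also preserves $\mathcal P$, and $\varphi_w(\mathbf X)=\psi_{2w/\|\mathbf X\|^2}(\mathbf X)$.

Put $z_k=i^k$ for $0\le k\le3$, and $z_*=0$. The *square* is $\mathbf Z=(z_0,z_1,z_2,z_3,0,\dots,0)$, with $\|\mathbf Z\|^2=2$. At $\mathbf Z$, corner $0$ gives weight $A_k$ to corner $k$ and total weight $A_*$ to the bulk, where

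$$
A_k=\frac{e^{\operatorname{Re}(w\bar z_k)}}\Xi,\qquad A_*=\frac{n-4}\Xi,\qquad\Xi=n-4+\sum_{k=0}^3e^{\operatorname{Re}(w\bar z_k)}.
$$

With $m=\sum_kA_kz_k$ and $g=1+m\ne0$, symmetry gives $\varphi_w(\mathbf Z)=\psi_w(\mathbf Z)=g\mathbf Z$.

An element of $\mathcal P^\perp$ has corner entries $a+(-1)^j\bar b$ and bulk entries $h+y_j$, for unique complex $a,b,h,y_j$ with $\sum_jy_j=0$.

**Lemma 4.** *The derivative of $g^{-1}\psi_w$ at $\mathbf Z$ preserves $\mathcal P^\perp$ and acts there by*

$$
\begin{aligned}
ga'&=(2-A_*)a+A_*h+\tfrac12\textstyle\sum_kA_k(z_k-m)\sigma_k,\\
\bar gb'&=(1+A_0-A_1+A_2-A_3)b+\tfrac12\textstyle\sum_kA_k\overline{(z_k-m)}\,\sigma_k,\\
gh'&=\big(2+\tfrac{2w-4}n\big)h+\tfrac4na,\qquad gy_j'=\big(1+\tfrac{2w}n\big)y_j.
\end{aligned}\tag{5}
$$

*The sums run over $k\in\{0,1,2,3,*\}$, with $\sigma_*=\bar wh$ and otherwise*

$$
\sigma_k=(w\bar z_k+\bar w)a+(\bar wz_k+(-1)^kw)b.
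$$

*Proof.* Using $(-1)^j\bar z_j=z_j$, the logit from corner $j$ to corner $j+k$ (modulo $4$) changes to first order by $\operatorname{Re}(\bar z_j\sigma_k)$. The logits from corner $j$ to the bulk change on average by $\operatorname{Re}(\bar z_j\sigma_*)$. The change in the attention weights thus contributes

$$
\sum_kA_kz_j(z_k-m)\operatorname{Re}(\bar z_j\sigma_k)=\tfrac12\sum_kA_k(z_k-m)\big(\sigma_k+(-1)^j\bar\sigma_k\big)
$$

to the output of corner $j$. Add the changes in the residual and in the values, and separate the terms with and without $(-1)^j$. This gives the first two equations.

A bulk token attends uniformly, and $\sum_{k=0}^3z_k\operatorname{Re}(q\bar z_k)=2q$ for all $q\in\mathbb C$. So its output changes by $(1+2w/n)(h+y_j)+(4a+(n-4)h)/n$. This gives the last two equations. ∎

We call (5) the *transverse derivative* of the layer. Its action on $(a,b,h)$ is a complex $3\times3$ matrix $\mathsf M(w)$.

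**Lemma 5.** *For $n\ge n_0$ there is $m_0$ with the following property. There are finite admissible sequences, each with at most $m_0$ entries that are not purely imaginary, whose products of transverse derivatives have arbitrarily small norm.*

*Proof.* In Steps 1–3, limits are taken as $n\to\infty$. In Step 4, $n$ is fixed.

**Step 1: two types of layers.** Let $\mathsf R=\mathsf M(i(1+\varepsilon/2)\log n)$. Here $1-A_1=O(n^{-\varepsilon/2})$ and $m-i=O(n^{-\varepsilon/2})$. The sums in (5) tend to zero and $g\to1+i$, so

$$
\mathsf R\to\operatorname{diag}(1-i,\,0,\,1-i).
$$

Next fix $\tau\in(0,1/2)$ with $\sqrt{1+\tau^2}<1+\varepsilon/2$. For a corner $k$, a number $\tau'\in\{0,\pm\tau\}$ and $\kappa>0$, take

$$
w=sz_k(1+i\tau'),\qquad s=\log(2\kappa n/\log n).
$$

This is admissible for large $n$. We have $\Xi/n\to1$ and $sA_k\to2\kappa$, while the other corners have weight $O(n^{\tau-1})$. Hence $A_*\to1$, $g\to1$ and $sm\to2\kappa z_k$. Put $u=a+b$ and $v=a-b$. Locally uniformly in $\kappa$, the matrix $\mathsf M(w)$ converges to the map

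$$
\begin{gathered}
a'=a+h+\kappa z_k\zeta,\qquad b'=b+\kappa\bar z_k\zeta,\qquad h'=2h,\\
\zeta=(1+\bar z_k)u+i\tau'(1-\bar z_k)v-\bar z_k(1-i\tau')h.
\end{gathered}\tag{6}
$$

In particular, the choice $(k,\tau',\kappa)=(0,0,1/2)$ gives a matrix

$$
\mathsf G\to\begin{pmatrix}2&1&1/2\\1&2&-1/2\\0&0&2\end{pmatrix}.
$$

The limit has eigenvalues $3,2,1$. So for large $n$, $\mathsf G$ has a simple, strictly dominant eigenvalue $\lambda$. We may write its spectral projector as $a_*\ell_*^\top$, with $a_*\to(1,1,0)^\top/2$ and $\ell_*\to(1,1,0)^\top$.

**Step 2: a stable zero.** Let $\mathsf F(t_1,t_2)$ be the product of the two matrices with

$$
(k,\tau',\kappa)=\big(1,\tau,\tfrac{t_1}{2\tau}\big)\quad\text{and}\quad\big(3,-\tau,\tfrac{t_2}{2\tau}\big).
$$

On $h=0$, both limits (6) fix $u$. They multiply $u-\tau v$ by $1-(1+i)t_1$ and $1-(1-i)t_2$, respectively. The limit of $\mathsf F$ therefore has last row $(0,0,4)$ and upper left entry

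$$
f(t_1,t_2)=\frac{1+\tau-(1-\tau)(1-(1+i)t_1)(1-(1-i)t_2)}{2\tau}.
$$

Choose $t_0>1$ with $(1-t_0)^2+t_0^2=(1+\tau)/(1-\tau)$. Then $f(t_0,t_0)=0$. The two partial derivatives there are a common nonzero real multiple of $2t_0-1-i$ and $2t_0-1+i$, so they are linearly independent over $\mathbb R$. Fix a small closed disk about $(t_0,t_0)$, inside the positive quadrant, on whose boundary $f$ has winding number $\pm1$.

Say that a continuous complex function on this disk has a *stable zero* if it does not vanish on the boundary and has nonzero winding number there. Such a function vanishes somewhere in the disk. The property survives nonzero scalar multiples and small uniform perturbations.

Let $\Pi\to\operatorname{diag}(1,0,1)$ be the spectral projector of $\mathsf R$ for its two eigenvalues near $1-i$. Consider the two functions

$$
\det\big(\Pi\mathsf F\Pi|_{\operatorname{ran}\Pi}\big)\qquad\text{and}\qquad\ell_*^\top\mathsf R\mathsf F\mathsf Ra_*.\tag{7}
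$$

They converge uniformly to $4f$ and $(1-i)^2f/2$. Both thus have stable zeros for large $n$.

**Step 3: irreducibility.** We claim that, for large $n$, the matrices $\mathsf M(0),\mathsf R,\mathsf G$ have no common invariant subspace other than $0$ and $\mathbb C^3$. By (5),

$$
\mathsf M(0)=\mathbf I+\mathbf e\pi^\top,\qquad\mathbf e=(1,0,1)^\top,\quad\pi=(4,0,n-4)^\top/n.
$$

So an invariant subspace either contains $\mathbf e$ or lies in $\ker\pi^\top$.

In the first case it contains $\mathbf e$, $(\mathsf G-2\mathbf I)\mathbf e$ and $\mathsf R(\mathsf G-2\mathbf I)\mathbf e$. These converge to the independent vectors $(1,0,1)$, $(1,1,0)/2$ and $(1-i)(1,0,0)/2$. The subspace is then $\mathbb C^3$.

In the second case, suppose it contains a unit vector $(a,b,h)$. Then $(n-4)h=-4a$, so $h=o(1)$. Its image under $\mathsf R$ or $\mathsf G$ also lies in $\ker\pi^\top$, and (5) gives

$$
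0=4ga'+(n-4)gh'=4(ga'-a)+o(1).
$$

For $\mathsf R$ this says $a=o(1)$. For $\mathsf G$ it says $a+b=o(1)$. These contradict unit length, proving the claim.

**Step 4: a contracting word.** Fix $n$ so large that the preceding conclusions hold and, as $N\to\infty$,

$$
\|\mathsf R^N\Pi\|=O((3/2)^N),\qquad\|\mathsf R^N(\mathbf I-\Pi)\|=O(4^{-N}).
$$

We also require the factor $(1+2w/n)/g$ of the layer $\mathsf R$ to have modulus below $1$. This is possible because the modulus tends to $1/\sqrt2$.

Evaluate $\mathsf F$ at a zero of the first function in (7), and call the result $\mathsf F_0$. Then $\Pi\mathsf F_0\Pi$ has rank at most one. Consequently

$$
\mathsf H_N:=\mathsf R^N\mathsf F_0\mathsf R^N=c_Na_N\ell_N^\top+O((3/8)^N),\qquad|c_N|=O((9/4)^N),
$$

for some unit vectors $a_N,\ell_N$. Pass to a subsequence on which they converge to $a_\infty,\ell_\infty$.

By Step 3, there are finite products $\mathsf C_1,\mathsf C_2$ of $\mathsf M(0),\mathsf R,\mathsf G$ with $\ell_\infty^\top\mathsf C_1a_*\ne0$ and $\ell_*^\top\mathsf C_2a_\infty\ne0$. Put

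$$
\mathsf E(t_1,t_2)=\mathsf C_1\mathsf G^j\mathsf R\,\mathsf F(t_1,t_2)\,\mathsf R\mathsf G^j\mathsf C_2.
$$

As $j\to\infty$, the function $\lambda^{-2j}\ell_\infty^\top\mathsf Ea_\infty$ converges uniformly to a nonzero multiple of the second function in (7). Fix $j$ for which it has a stable zero. For all large $N$ in the subsequence, $\ell_N^\top\mathsf Ea_N$ then vanishes somewhere in the disk. Let $\mathsf E_N$ be the value of $\mathsf E$ at such a point.

The matrices $\mathsf E_N$ are bounded, and the leading term of $\mathsf H_N\mathsf E_N\mathsf H_N$ vanishes. Hence

$$
\|\mathsf H_N\mathsf E_N\mathsf H_N\|=O\big((9/4)^N(3/8)^N\big)=O((27/32)^N).
$$

This word has at least $4N$ letters $\mathsf R$ and a fixed number $m_0$ of other letters. Its multiplier on the coordinates $y_j$ therefore tends to zero as well. ∎

### B.5. Bounds on the Parallelogram Component

From now on $n$ is fixed, and constants may depend on it. Decompose $\mathbf X=\mathbf P+\mathbf Y$ with $\mathbf P\in\mathcal P$ and $\mathbf Y\in\mathcal P^\perp$. Let $V$ be the real $2\times2$ matrix whose rows are the vectors $v_0,v_1$ of $\mathbf P$, and let $s_1\ge s_2$ be its singular values. Call $\mathbf X$ *oriented* if $\det V>0$. For oriented states define

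$$
\delta(\mathbf X)=\|\mathbf Y\|_F/\|\mathbf P\|_F,\qquad\chi(\mathbf X)=\log(s_1/s_2).
$$

Since $\mathbf J\mathbf P=0$, we have $\operatorname{col}(\mathbf X)\le\delta(\mathbf X)$. If $\chi+\delta$ is small, then $\mathbf X/\|\mathbf X\|_F$ is within $O(\chi+\delta)$ of a rotation of $\mathbf Z/2$. Write $\langle\chi\rangle=\min(\chi,1)$.

**Lemma 6.** *On oriented elements of $\mathcal P$, a layer acts by $V'=(\mathbf I+E)V$, where $E$ depends on the state. The following hold.*

*(a) We have $\det(\mathbf I+E)>0$, and $(\mathbf I+E)^{\pm1}$ are uniformly bounded over $\|W\|\le\hat B$.*

*(b) If $w$ is purely imaginary, $\varphi_w$ preserves $\chi$.*

*(c) There is $c_1$ such that every admissible $\varphi_w$ satisfies $\chi'\le\chi+c_1\langle\chi\rangle$.*

*(d) There are an admissible $t>0$ and $c_2>0$ such that $\varphi_{-t}$ satisfies $\chi'\le\chi-c_2\langle\chi\rangle$.*

*Proof.* Let $S_{jk}$ be the logits between corners $j,k\in\{0,1\}$. Then

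$$
E_{jk}=\frac{2\sinh S_{jk}}{n-4+2\cosh S_{j0}+2\cosh S_{j1}}.\tag{8}
$$

(a) The absolute row sums of $E$ are bounded by a constant below $1$ that depends only on $n$ and $\hat B$. This bounds $(\mathbf I+E)^{\pm1}$ and shows that $\det(\mathbf I+sE)\ne0$ for $0\le s\le1$.

(b) Here $S_{00}=S_{11}=0$ and $S_{01}=-S_{10}$. So $E$ is antisymmetric, and $\mathbf I+E$ is a multiple of a rotation.

(c) Normalize $s_1=1$. Then $V$ is within distance $\chi$ of a rotation. At a rotation, $\mathbf I+E$ is a multiple of a rotation, because $\varphi_w$ maps squares to squares. The matrix $E$ is Lipschitz in $V$, uniformly over admissible $w$. Together with (a), this shows that the logarithm of the condition number of $\mathbf I+E$ is $O(\langle\chi\rangle)$.

(d) The logits form the matrix $-t\Gamma$, where $\Gamma=VV^\top/s_1^2$. Put $\nu=\|\mathbf I-\Gamma\|=1-e^{-2\chi}$. The map (8) is smooth, has derivative $2/n$ times the identity at $0$, and sends $-t\mathbf I$ to $\vartheta\mathbf I$ with $\vartheta=O(t)$. Hence

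$$
\mathbf I+E=(\mathbf I+O(t^2\nu))\Big((1+\vartheta)\mathbf I+\tfrac{2t}n(\mathbf I-\Gamma)\Big).
$$

The second factor multiplies $s_1$ by $1+\vartheta$ and $s_2$ by $1+\vartheta+2t\nu/n$. For small $t$ this preserves their order, since $\nu\le2\chi$. The first factor changes $\chi$ by $O(t^2\nu)$. So $\chi'\le\chi-t\nu/n$ for small $t$. Finally, $\nu\ge\langle\chi\rangle/2$. ∎

**Lemma 7.** *There are a composition $\Phi$ of $T$ admissible layers and a number $r\in(0,1)$ such that:*

*(a) $\chi(\Phi\mathbf P)\le\chi(\mathbf P)-\frac12\langle\chi(\mathbf P)\rangle$ for every oriented $\mathbf P\in\mathcal P$;*

*(b) $\delta(\Phi\mathbf X)\le\frac12\delta(\mathbf X)$ for every oriented $\mathbf X$ with $\chi(\mathbf X),\delta(\mathbf X)\le r$.*

*Proof.* By Lemma 6(b,c), every sequence from Lemma 5 raises $\chi$ to at most $\chi+c_3\langle\chi\rangle$. The constant $c_3$ depends on $m_0$ but not on the length of the sequence.

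Append $H=\lceil(2c_3+1)/c_2\rceil$ copies of $\varphi_{-t}$. While the current value exceeds $\chi-\frac12\langle\chi\rangle$, each copy lowers it by at least $\frac12c_2\langle\chi\rangle$. No copy raises it. This proves (a).

Because $H$ is now fixed, Lemma 5 lets us choose the initial sequence so that the product of all transverse derivatives, including the last $H$, has norm at most $1/4$. This defines $\Phi$.

For (b), multiply $\mathbf X$ by a complex scalar so that it is within $O(r)$ of $\mathbf Z$. Record the numbers $\omega_l=2w_l/\|\mathbf X_{l-1}\|^2$ along its trajectory, and let $\Psi$ be the composition of the maps $\psi_{\omega_l}$. Then $\Phi\mathbf X=\Psi\mathbf X$ and $\Psi\mathbf P\in\mathcal P$. The $\mathcal P^\perp$ component of $\Phi\mathbf X$ is therefore that of

$$
\int_0^1\mathrm D\Psi(\mathbf P+s\mathbf Y)\,\mathbf Y\,ds.
$$

As $r\to0$, these derivatives converge uniformly to the corresponding derivative along the trajectory of $\mathbf Z$. We have $\psi_{w/|c|^2}(c\mathbf X)=c\psi_w(\mathbf X)$ for complex $c\ne0$. So on $\mathcal P^\perp$ the limit is $g_1\cdots g_T$ times the product of the transverse derivatives. Meanwhile, the $\mathcal P$ component of $\Phi\mathbf X$ converges to $g_1\cdots g_T\mathbf Z$. Thus $\delta(\Phi\mathbf X)\le(1/4+o(1))\delta(\mathbf X)$, and we choose $r$ small. ∎

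**Lemma 8.** *For each $\hat B$ there is $C\ge1$ with the following property. Let $\Theta$ be a composition of at most $T$ layers with $\|W\|\le\hat B$. Let $\mathbf X=\mathbf P+\mathbf Y$ be oriented, with $C\delta e^\chi\le1$. Then $\Theta\mathbf X$ is oriented, and*

$$
\delta(\Theta\mathbf X)\le C\delta,\qquad\chi(\Theta\mathbf P)\le\chi+C,\qquad\chi(\Theta\mathbf X)\le\chi(\Theta\mathbf P)+C\delta e^\chi.
$$

*Proof.* By Lemma 6(a), the two singular values of the matrix $V$ of $\Theta\mathbf P$ are comparable to $\|\mathbf P\|_F$ and $e^{-\chi}\|\mathbf P\|_F$. The Lipschitz property gives $\|\Theta\mathbf X-\Theta\mathbf P\|_F=O(\delta\|\mathbf P\|_F)$. For large $C$, this perturbation is less than half the smaller singular value. It thus preserves orientation, and Weyl's inequality gives the bounds. ∎

### B.6. Proof of Statement (2)

The victim repeats the $T$ layers of $\Phi$. Let $C_0$ be the constant of Lemma 8 for the bound $B$, and put

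$$
U=\{\mathbf X\text{ oriented}:\chi<r/2,\ \delta<r/(4eC_0)\}.
$$

This set is open and contains $\mathbf Z$. By Lemmas 7 and 8, $\Phi$ maps $U$ into itself and at least halves $\delta$.

Now fix $\hat B$, which we may assume is at least $B$. Let $C\ge C_0$ be its constant from Lemma 8. Write $q=|I|$, and let $\chi_j,\delta_j$ be the values for the recovered model after $j$ periods. The first $j_0=\lfloor(\min I-1)/T\rfloor$ periods are public. For $j\le j_0$, the state is therefore in $U$ and $\delta_j\le2^{-j}$.

**Absence of collapse.** We show by induction on $j\ge j_0$ that the state is oriented and

$$
C\delta_je^{\chi_j}\le\tfrac r4\,2^{-j/2}.\tag{9}
$$

When (9) holds, we have $\delta_j\le r$, and Lemmas 7 and 8 apply to the next period. It has one of three types.

| Type | Next period | Bound on $\chi_{j+1}$ | Bound on $\delta_{j+1}$ |
|---|---|---|---|
| A | contains a private layer | $\chi_j+C+1$ | $C\delta_j$ |
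| B | public, with $\chi_j>r$ | $\chi_j-r/4$ | $C\delta_j$ |
| C | public, with $\chi_j\le r$ | $\chi_j/2+C\delta_je^{\chi_j}\le3r/4$ | $\delta_j/2$ |

There are at most $q$ periods of type A. The quantity $\max(\chi_j-3r/4,0)$ starts at zero. It rises by at most $C+1$ in type A, falls by at least $r/4$ in type B, and is zero after type C. Types A and B therefore occur at most $C_1q$ times in total, where $C_1=1+4(C+1)/r$.

Consequently, if (9) holds at all indices from $j_0$ to $j-1$, then

$$
\delta_j\le2^{-j}(2C)^{C_1q},\qquad\chi_j\le1+C_1q.
$$

These bounds also hold at $j=j_0$. They give $C\delta_je^{\chi_j}\le\frac r4\,2^{-j}C_2^q$, with $C_2=(4eC/r)(2eC)^{C_1}$.

Choose $\gamma$ so that $\gamma T\le1/2$ and $C_2^{2\gamma T}\le\sqrt2$. The hypothesis on $I$ gives $1\le q\le\gamma T(j_0+1)$. Hence $j_0\ge1$ and $q\le2\gamma Tj_0$. So $C_2^q\le2^{j/2}$, which proves (9).

Within a period, $\delta$ changes by a factor of at most $C$, by Lemma 8. Since $\operatorname{col}\le\delta$, inequality (2) follows after decreasing $\gamma$ and enlarging $C$.

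**Return to the victim's output.** After $\lceil\max I/T\rceil$ periods there are no more private layers, and a period of type C is followed only by periods of type C. So all periods have type C from some index $j_1\le\lceil\max I/T\rceil+C_1q$ onward. From that index,

$$
\chi_{j+1}\le\chi_j/2+eC\delta_j,\qquad\delta_{j+1}\le\delta_j/2,\qquad\chi_{j_1},\delta_{j_1}\le1.
$$

Thus $\chi_j+\delta_j=O((3/4)^{j-j_1})$. Lemmas 6(c) and 8 extend this estimate to the layers within each period. The victim satisfies the same estimate with $j_1=0$.

For $L\ge Tj_1$, both $\hat f_L$ and $f_L$ are therefore within $O((3/4)^{L/T-j_1})$ of rotations of $\mathbf Z/2$. The two nonzero singular values of $\mathbf Z/2$ equal $1/\sqrt2$. After adjusting $C$ and $\gamma$, this proves (3) and the singular-value bound. For $\max I\le L<Tj_1$, both claims hold trivially once $C$ is large, because $L-\max I\le T(1+C_1q)$. ∎
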